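\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\set}[1]{\{#1\}}

\title{On the Termination of Attribute Exploration\\ with Graph Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Attribute exploration over infinitely many attributes need not terminate.  We study this
  problem for domains that are finite relational structures.  The attributes are rooted
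  patterns whose underlying graphs lie in a class $\G$ closed under subgraphs, disjoint
  unions and gluing at a vertex.  Questions have finite premises and are chosen fairly,
  and confirmed implications are used with all their logical consequences.  We show that
  exploration terminates on every finite domain if and only if the cycles in $\G$ have
  bounded length.  For minor-closed $\G$, termination on a given finite domain is
  decidable if and only if $\G$ has bounded treewidth or contains all graphs.  It is thus
  undecidable for planar patterns, but decidable for arbitrary ones, for which we give an
  explicit criterion.
\end{abstract}

\section{Introduction}

Attribute exploration~\cite{fca-book} determines the implications of a domain by
questioning an expert.  Borchmann~\cite{Borchmann} gave it a general form that works with
closure operators on an arbitrary attribute set and accepts partial counterexamples in the
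sense of~\cite{BGSS07}.  For infinite attribute sets he gives one sufficient condition for
termination, and otherwise leaves the question to the individual application.

The infinite application that motivates this general form is the exploration of finite
models of the description logic $\mathcal{EL}$.  There the objects are the elements of a
finite structure and the attributes are tree-shaped patterns.  Baader and
Distel~\cite{BD08,BD09} showed that a finite base always exists and can be found by
exploration.  It is natural to admit patterns with cycles as well~\cite{Koetters,Ferre}.
Implications between arbitrary patterns are known as frontier-one tuple-generating
dependencies.  Hosemann, Jung, Lutz and Rudolph~\cite{HJLR} showed that a finite structure
need not have a finite base of these, although it always has one for $\mathcal{ELI}$.  To
our knowledge, no criterion for the existence of such a base is known.

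We therefore ask for which patterns termination is guaranteed, and for which it can at
least be decided.  We specify the admissible patterns by a class $\G$ of graphs closed
under subgraphs, disjoint unions and gluing at a vertex.  The first question is answered
for all such classes, and the second for all that are closed under minors:
\begin{center}
  \begin{tabular}{ll}
    minor-closed class $\G$ & termination on a finite domain\\\hline
    cycles of bounded length & always holds\\
    long cycles, bounded treewidth & may fail, decidable\\
    unbounded treewidth, not all graphs & may fail, undecidable\\
    all graphs & may fail, decidable
  \end{tabular}
\end{center}
The signature is part of the input.  The last two lines are the main results.  They
contrast with Seese's theorem on monadic second-order theories~\cite{Seese}, where
decidability is lost at the planar graphs and does not return.  For the identities of
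finite algebras, the existence of a finite base is undecidable by
McKenzie~\cite{McKenzie}; our reduction is unrelated to his.

After the preliminaries we shall state the exploration algorithm and translate its
termination into a local-to-global property of constraint networks.  The first two lines
of the table then follow quickly.  We next treat arbitrary patterns, and finally patterns
that exclude a minor.

\section{Preliminaries}

Signatures are finite and relational, and all arities are positive.  A \emph{fact} of a
structure is a relation symbol together with one of its tuples.  Substructures are always
induced.  The \emph{shape} of a structure is the graph on its elements in which two
distinct elements are adjacent if they occur in a common fact.  Neighbours, distances and
balls refer to the shape.  A \emph{cycle of a structure} is a cycle in the bipartite
multigraph that joins each fact to its elements, with one edge for each position.  Its
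\emph{length} is the number of elements on it.  A structure without cycles is
\emph{acyclic}.

A \emph{pattern} is a pair $(G,x)$ of a finite structure $G$ and an element $x$, its
\emph{root}.  An element $b$ of a structure $\J$ \emph{has} this pattern if some
homomorphism $G \to \J$ sends $x$ to $b$.  Gluing finitely many patterns at their roots
gives a pattern that expresses their conjunction.

A \emph{shape class} is a nonempty class $\G$ of finite graphs that is closed under
isomorphisms, subgraphs, disjoint unions, and gluing two graphs at one vertex.  Examples
are the forests, the planar graphs and the class of all graphs.  For a fixed signature,
our attribute set $M = M_\G$ consists of the patterns with shape in $\G$, up to
isomorphism.

A \emph{domain} is a finite structure $\I$, with universe $\Delta \neq \emptyset$.  It
defines a formal context with objects $\Delta$ and attributes $M$.  As usual, $X'$ denotes
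the set of attributes common to $X \subseteq \Delta$, and $A'$ the set of objects having
all attributes in $A \subseteq M$.  The sets $A'$ are the \emph{extents}, and $\E$ is the
finite set of all extents.  For each $X \in \E$ we fix $\varphi_X \in M$ with
$\set{\varphi_X}' = X$, taking for $\varphi_\Delta$ one element without facts.  An element
of a direct power $\I^X$ has a pattern if and only if all its coordinates have it.  In
particular, the attributes of $d_X := (a)_{a \in X}$ are exactly those in $X'$.

A finite structure $T$ has \emph{finite duality} if there is an $n$ such that a finite
structure maps homomorphically to $T$ whenever all its substructures with at most $n$
elements do.  A graph has \emph{tree-depth} at most $p$ if there is a rooted forest on its
vertices, with at most $p$ vertices on each branch, such that every edge joins a vertex to
one of its ancestors.  We shall use the following known results.

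\begin{Theorem}\label{thm:known}\leavevmode
  \begin{enumerate}[i)]
  \item \cite{FV} For finite structures $G,T$ and a number $\ell$ there is a finite
    structure $G_1$ without cycles of length at most $\ell$ that maps to $G$, and that
    maps to $T$ only if $G$ does.
  \item \cite{LLT} It is decidable whether a finite structure has finite duality.
  \item \cite{CE} Given $w$ and a monadic second-order sentence, one can decide whether
    the sentence has a finite model whose shape has treewidth at most $w$, and whether the
    sizes of such models are bounded.
  \item \cite{NO} For all $t$ and $p$ there is a $q$ such that every graph without a $K_t$
    minor has a vertex colouring with $q$ colours in which any $p$ colour classes induce a
    graph of tree-depth at most $p$.
  \item \cite{RS5,RS20} A minor-closed class of graphs is defined by finitely many
    excluded minors.  It has bounded treewidth or contains all planar graphs.
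  \end{enumerate}
\end{Theorem}

The next observation also goes back to~\cite{NO}.

\begin{Lemma}\label{lem:fold}
  Let the elements of a finite structure carry labels from a finite set, and let its shape
  have tree-depth at most $p$.  Then it has a label-preserving homomorphism onto a
  substructure whose size is bounded by a computable function of $p$, the signature and
  the number of labels.
\end{Lemma}
\begin{proof}
  Work upwards from the deepest level of the forest.  Consider two subtrees with the same
  parent, or two whole trees, that are isomorphic as labelled structures over their common
  ancestors.  Delete one and map it onto the other.  This is a homomorphism, because the
  elements of each fact lie on one branch.  If the subtrees at one level have bounded
  size, then they have boundedly many isomorphism types, and so the subtrees at the next
  level have bounded size.
\end{proof}

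\section{Exploration with Graph Patterns}

Fix a shape class $\G$ and a domain $\I$.  An \emph{implication} $A \to B$ consists of a
finite set $A \subseteq M$ and an arbitrary set $B \subseteq M$.  It \emph{holds} in a
structure if every element having all of $A$ has all of $B$, and it is \emph{valid} if it
holds in $\I$.  For a set $\LL$ of implications and $C \subseteq M$, let $c_\LL(C)$ consist
of the attributes shared by all elements that have all of $C$, in all structures in which
$\LL$ holds.  This defines a closure operator on $M$.  We say that $\LL$ \emph{entails}
$A \to B$ if $B \subseteq c_\LL(A)$.  A \emph{base} is a set of valid implications that
entails all valid implications.

\begin{Definition}
  A \emph{partial expert} for $\I$ confirms exactly the valid implications.  To any other
  implication $A \to B$ it replies with a pair $(C,D)$ of attribute sets such that
  $A \subseteq C$, $B \cap D \neq \emptyset$, and some element of $\I$ has all of $C$ and
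  none of $D$.

  Let $\LL$ be a set of implications and $\KK$ a set of such pairs.  We call
  $A \to \set{\chi}$ \emph{refuted} if some $(C,D) \in \KK$ satisfies
  \begin{equation*}
    A \subseteq c_\LL(C) \quad\text{and}\quad c_\LL(C \cup \set{\chi}) \cap D \neq \emptyset.
  \end{equation*}
  An implication $A \to B$ is \emph{undecided} if $\LL$ does not entail it and no
  $A \to \set{\chi}$ with $\chi \in B$ is refuted.
\end{Definition}

\begin{Algorithm}[Exploration with Patterns]\label{alg:explore}\leavevmode
  \begin{enumerate}[i.]
  \item Let $\LL = \KK = \emptyset$.
  \item If no implication is undecided, terminate with output $\LL$.  Otherwise put an
    undecided implication to the expert.
  \item If it is confirmed, add it to $\LL$.  Otherwise add the reply to $\KK$.  Go to
    step~ii.
  \end{enumerate}
\end{Algorithm}

This is the general algorithm of~\cite{Borchmann}, with $c_\LL$ as the certain knowledge
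and with two adaptations.  First, as in~\cite{BD09}, a confirmed implication may be applied
at every element of a pattern, and not only at its root.  Second, closed sets are infinite
here, so we allow infinite conclusions and do not require them to contain $c_\LL(A)$.

The conclusions we actually need have finite descriptions.  For a pattern $\psi$ of any
shape, let $[\psi] \subseteq M$ be the set of attributes that its root has in it.  For
instance, $X' = [(\I^X,d_X)]$.  Such descriptions play the role of the cyclic concept
descriptions in~\cite{BD09}.  If $\psi \in M$, then $[\psi]$ is logically equivalent to
$\set{\psi}$.  Fix an enumeration of all implications $\set{\varphi} \to [\psi]$.  A run is
\emph{fair} if it always asks the first undecided implication on this list.  There is one
whenever some $A \to B$ is undecided: take for $\varphi$ the conjunction of $A$, and take
$\psi \in B \setminus c_\LL(A)$.

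\begin{Theorem}\label{thm:base}
  For every partial expert for $\I$, the following are equivalent: some run terminates;
  the fair run terminates; $\I$ has a finite base.  The output of a terminating run is a
  base.
\end{Theorem}
\begin{proof}
  A valid implication $A \to \set{\chi}$ is never refuted.  Otherwise the element described
  by $(C,D)$ would have all of $A$, hence $\chi$, hence an attribute in $D$.  So at
  termination $\LL$ is a finite base.

  Suppose that there is a finite base and that the fair run is infinite.  An implication
  is decided once it has been asked, and then stays decided.  So every listed implication
  is eventually decided.  Replacing each $A \to B$ in the base by $A \to A''$ and forming
  the conjunction of $A$, we obtain a finite base of listed implications.  Hence $\LL$
  eventually is a base.  Likewise, all $\set{\varphi_X} \to \set{\varphi_Y}$ with
  $X,Y \in \E$ and $X \not\subseteq Y$ are eventually refuted.

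  At that stage let $A \to \set{\chi}$ be invalid, and put $X = A'$ and
  $Y = (A \cup \set{\chi})'$.  Let $(C,D)$ refute $\set{\varphi_X} \to \set{\varphi_Y}$.
  As $\LL$ is a base, we get $A \subseteq c_\LL(C)$ and
  $\varphi_Y \in c_\LL(C \cup \set{\chi})$.  Thus $(C,D)$ refutes $A \to \set{\chi}$.  So
  nothing is undecided, a contradiction.
\end{proof}

If these conditions hold, we shall say that \emph{exploration terminates on $\I$}.  Our
next aim is a description of this property that does not mention entailment.

\begin{Definition}
  Let $G$ be a finite structure with shape in $\G$, and let $\lambda \colon G \to \E$.  A
  \emph{solution} of $(G,\lambda)$ is a homomorphism $h \colon G \to \I$ with
  $h(v) \in \lambda(v)$ for all $v$.  A value $a$ is \emph{attained} at $v$ if $h(v) = a$
  for some solution $h$.  If all labels $\lambda(v)$ are nonempty, then $(G,\lambda)$ is a
  \emph{network}.  A network is \emph{exact} if every $a \in \lambda(v)$ is attained at
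  $v$, for every $v$.  It is \emph{$k$-exact} if all its subnetworks with at most $k$
  elements are exact.
\end{Definition}

Exactness is a variant, for single elements, of the sensitivity studied in~\cite{BKTV}.
Let $G[\lambda]$ arise from $G$ by gluing a copy of $\varphi_{\lambda(u)}$ to each element
$u$.  Then $(G[\lambda],v) \in M$, and its extent is the set of values attained at $v$.  In
particular, that set belongs to $\E$.

\begin{Theorem}\label{thm:local}
  Exploration terminates on $\I$ if and only if there is a $k$ such that every $k$-exact
  network is exact.
\end{Theorem}
\begin{proof}
  Let $k \geq 2$ have this property.  Let $\LL_k$ consist of the following finitely many
  valid implications:
  \begin{enumerate}[a)]
  \item $\set{\varphi_X} \to X'$ and
    $\set{\varphi_X,\varphi_Y} \to \set{\varphi_{X \cap Y}}$ for $X,Y \in \E$;
  \item $\set{(G[\lambda],v)} \to \set{\varphi_Y}$, where $G$ has shape in $\G$ and at most
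    $k$ elements, $\lambda \colon G \to \E$, and $Y$ is the set of values attained at $v$.
  \end{enumerate}
  Let $\LL_k$ hold in $\J$, let $(G,x) \in M$ have extent $Z$, and let
  $h \colon G \to \J$ be a homomorphism.  We must show that $h(x)$ has all of $Z'$.  By~a),
  for each $v$ there is a least $X \in \E$ such that $h(v)$ has $\varphi_X$.  Call it
  $\lambda(v)$.  By~b), each value in $\lambda(v)$ is attained at $v$ in every
  substructure that contains $v$ and has at most $k$ elements.  Since $k \geq 2$, either
  all labels are empty, or $(G,\lambda)$ is a $k$-exact and hence exact network.  In both
  cases $\lambda(x) \subseteq Z$.  By~a), $h(x)$ has all of $\lambda(x)' \supseteq Z'$.
  Thus $\LL_k$ is a base.

  Conversely, let $\LL$ be a finite base.  Let $k$ bound the sizes of all patterns in its
  premises and of all $\varphi_X$, and let $(G,\lambda)$ be $k$-exact.  Form $\J$ from $G$
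  by gluing to each $v$ a copy $P_v$ of $\I^{\lambda(v)}$ at the element $d_{\lambda(v)}$.
  We claim that if $u \in P_v$ has in $\J$ a pattern $\chi$ with at most $k$ elements, then
  each coordinate $u_a$ has $\chi$ in $\I$.

  Indeed, the image of $\chi$ lies in $\bigcup_{w \in U} P_w$ for some $U \ni v$ with
  $|U| \leq k$.  Take a solution $g$ on $U$ with $g(v) = a$, and project each $P_w$ to its
  coordinate $g(w)$.  This extends $g$ to a homomorphism on $\bigcup_{w \in U} P_w$ that
  sends $u$ to $u_a$, which proves the claim.

  If $u$ has the premise of an implication in $\LL$, then so do its coordinates.  They
  therefore have the conclusion, and so does $u$.  Hence $\LL$, and with it every valid
  implication, holds in $\J$.  Now $v$ has the pattern $(G[\lambda],v)$ in $\J$, so it has
  $\varphi_Y$, where $Y$ is the set of values attained at $v$.  The claim gives
  $\lambda(v) \subseteq Y$, as required.
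\end{proof}

For an $r$-ary symbol $R$, say that nonempty extents $X_1,\dots,X_r$ \emph{support} $R$ if
$R^\I \cap (X_1 \times \dots \times X_r)$ projects onto each $X_i$.  A network is
\emph{supported} if the labels of each fact support its symbol.  A $k$-exact network is
supported as soon as $k$ is at least the largest arity.  An acyclic supported network is
exact, since a value can be extended outwards one fact at a time.  Consequently,
\begin{equation}\label{eq:girth}
  \text{a supported network without cycles of length at most $k$ is $k$-exact.}
\end{equation}

\begin{Example}\label{ex:two}
  Let $\Delta = \set{0,1}$ carry the relations $\set{0}$, $\set{1}$ and $\leq$.  In a
  supported network, we obtain a solution by giving all elements labelled $\Delta$ the
  same value, either $0$ or $1$, and all others their only value.  So exploration
  terminates for every $\G$.

  Now add the relation $R = \Delta^2 \setminus \set{(1,1)}$.  The cycle
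  $v_1 \leq \dots \leq v_n$, $R(v_1,v_n)$ with all labels equal to $\Delta$ is
  $(n-1)$-exact by~\eqref{eq:girth}, but $1$ is not attained at $v_1$.  So exploration
  does not terminate if $\G$ contains arbitrarily long cycles.
\end{Example}

\section{Tree-Like Patterns}

Long cycles turn out to be the only obstacle to a general termination theorem.

\begin{Theorem}\label{thm:always}
  Let $\G$ be a shape class.  Exploration terminates on all domains of all signatures if
  and only if the cycles in $\G$ have bounded length.
\end{Theorem}
\begin{proof}
  Necessity is shown by Example~\ref{ex:two}.  Suppose that the cycles have bounded
  length.  A $2$-connected graph with a sufficiently long path has a long
  cycle~\cite{Dirac}.  So the paths in the blocks of graphs in $\G$ have bounded length,
  and depth-first search shows that these blocks have bounded tree-depth.

  Consider a block of a network and an element $v$ of it.  Apply Lemma~\ref{lem:fold},
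  giving $v$ an additional label of its own.  It maps the block onto a subnetwork of size
  at most some constant $k$, fixing $v$ and preserving labels.  Solutions pull back along
  this map, so all blocks of a $k$-exact network are exact.  Every fact lies in a block,
  and solutions can be extended block by block.  Hence the network is exact, and
  Theorem~\ref{thm:local} applies.
\end{proof}

\begin{Theorem}\label{thm:tw}
  Let $\G$ be a minor-closed shape class of bounded treewidth.  Then it is decidable
  whether exploration terminates on a given domain.
\end{Theorem}
\begin{proof}
  Having shape in $\G$ is a monadic second-order property by Theorem~\ref{thm:known}\,v).
  A map into $\Delta$ is a partition into $|\Delta|$ sets.  So having extent $X$ is a
  monadic second-order property of patterns, and Theorem~\ref{thm:known}\,iii) allows us
  to compute $\E$.

  Call a network \emph{critical} if it is not exact, but all its proper subnetworks are.
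  With labels as unary relations, this is again a monadic second-order property.  Every
  network that is not exact contains a critical one.  By Theorem~\ref{thm:local},
  exploration therefore terminates if and only if the critical networks have bounded size.
  Theorem~\ref{thm:known}\,iii) decides this.
\end{proof}

\section{Arbitrary Patterns}

In this section $\G$ is the class of all graphs.  Then $(\I^X,d_X)$ is an attribute, so a
finite base can always be written with single attributes as premises and conclusions.
Apart from conventions about elements that occur in no fact, this is a finite basis of
frontier-one dependencies in the sense of~\cite{HJLR}.  Moreover, $X$ is an extent if and
only if it is the extent of $(\I^X,d_X)$.  Hence $\E$ and the patterns $\varphi_X$ can be
computed.

\begin{Definition}
  Let $X \in \E$ and $a \in X$.  The structure $\I_{X,a}$ has as elements the pairs
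  $(Y,b)$ with $b \in Y \in \E$.  It has the unary relation
  $\mathit{Root} = \set{(X,a)}$ and, whenever $Y_1,\dots,Y_r$ support $R$, the relation
  \begin{equation*}
    R_{Y_1,\dots,Y_r} = \set{((Y_1,b_1),\dots,(Y_r,b_r)) \mid
      (b_1,\dots,b_r) \in R^\I \cap (Y_1 \times \dots \times Y_r)}.
  \end{equation*}
\end{Definition}

We shall show that exploration terminates exactly if all $\I_{X,a}$ have finite duality.
The use of structures without short cycles to analyse local inference is due to Feder and
Vardi~\cite{FV}.  Related rewritability problems are decided in~\cite{FKL}, where monadic
programs may carry the answer variables along as parameters.  Our implications cannot
remember the root in this way.  The difficulty lies in the short cycles through the root,
which Theorem~\ref{thm:known}\,i) does not remove.

\emph{In the next three lemmas, assume that $k \geq 2$ and that every $k$-exact network is
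exact.}  When we apply Theorem~\ref{thm:known}\,i) to a network, we treat labels and
prescribed values as unary relations, and pull them back along the resulting homomorphism.
Pulling back labels preserves the property of being supported, and so does identifying
elements with equal labels.

\begin{Lemma}\label{lem:treeball}
  Let $N$ be a supported network in which the ball of radius $k$ around $x$ is acyclic.
  Then every $a \in \lambda(x)$ is attained at $x$.
\end{Lemma}
\begin{proof}
  Let $W$ be this ball, which is exact, and let $y_1,\dots,y_r$ be the elements at distance
  exactly $k$ from $x$.  Expand $\I$ by the relation
  \begin{equation*}
    S = \set{(h(y_1),\dots,h(y_r)) \mid h \text{ is a solution of } W,\ h(x) = a}.
  \end{equation*}
  Obtain $N_1$ from $N$ by deleting the elements at distance less than $k$ from $x$ and,
  if $r > 0$, adding the fact $S(y_1,\dots,y_r)$.  Every fact of $N$ lies in $W$ or in
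  $N_1$, so it suffices to solve $N_1$.  We may assume that $N_1$ is not empty.  By
  Theorem~\ref{thm:known}\,i), it suffices to solve a certain $N_2$ that maps to $N_1$ and
  has no cycles of length at most $k$.

  Replace each $S$-fact of $N_2$ by a fresh copy of $W$, attached along $y_1,\dots,y_r$.
  Then identify all copies of $x$, or add $x$ as an isolated element if there are none.
  The result $N_3$ is supported.  A cycle of length at most $k$ that avoids $x$ would give
  such a cycle in $N_2$, because facts were replaced by acyclic pieces.  One that contains
  $x$ cannot reach a copy of any $y_i$, so it would lie in a union of acyclic pieces that
  share only $x$.  Hence there is no such cycle, and $N_3$ is exact by~\eqref{eq:girth}.
  A solution of $N_3$ with value $a$ at $x$ restricts to a solution of $N_2$.
\end{proof}

\begin{Lemma}\label{lem:radius}
  Let $N$ be a supported network.  If $a$ is attained at $x$ in the ball of radius $2k$
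  around $x$, then it is attained at $x$ in $N$.
\end{Lemma}
\begin{proof}
  Apply Theorem~\ref{thm:known}\,i) to $N$ with the value $a$ prescribed at $x$.  We get
  $\pi \colon N_1 \to N$, where $N_1$ has no cycles of length at most $2k+1$.  Identify the
  elements of $\pi^{-1}(x)$ to one element $z$, or add $z$ with label $\lambda(x)$ if there
  are none.  It suffices to show that $a$ is attained at $z$ in the resulting supported
  network $N_2$.

  Call $v$ \emph{far} if its distance from $z$ exceeds $k$.  The ball of radius $k$ around
  a far element is a substructure of $N_1$.  If it had a cycle, it would have one of length
  at most $2k+1$.  By Lemma~\ref{lem:treeball}, all values in the label of a far element
  are therefore attained in $N_2$.

  Let $N_0$ be the ball of radius $2k$ around $z$.  It maps into the corresponding ball
  around $x$, so $a$ is attained at $z$ in $N_0$.  Replace the label of each element of
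  $N_0$ by the set of values attained at it in $N_0$.  The new labels are nonempty
  extents, and those of far elements have not changed.

  Consider a connected subnetwork with at most $k$ elements, with the new labels.  If all
  its elements are far, the solutions of $N_2$ show that it is exact.  Otherwise it lies in
  $N_0$, and the solutions of $N_0$ show the same.  So the relabelled network is $k$-exact,
  hence exact, and $a$ is attained at $z$.
\end{proof}

A ball of bounded radius may still be large.  The third lemma deals with this.

\begin{Lemma}\label{lem:size}
  There is an $n$ with the following property.  If $N$ is a supported network and
  $a \in \lambda(x)$ is not attained at $x$, then $a$ is not attained at $x$ in some
  subnetwork that contains $x$ and has at most $n$ elements.
\end{Lemma}
\begin{proof}
  Repeatedly choose a set $U$ of at most $k$ elements and some $v \in U$, and delete from
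  the current label of $v$ all values not attained at $v$ on $U$ under the current labels.
  The labels remain extents.  When no further deletion is possible, either all labels are
  empty or the network is $k$-exact, and so exact.  In both cases $a$ has been deleted at
  $x$.

  For each value $b$ deleted at an element $v$ we define a rooted network $T(v,b)$, by
  induction on the time of deletion.  Take a copy of the set $U$ used for that deletion,
  with the facts and the original labels of $N$, and with root $v$.  To each
  $u \in U \setminus \set{v}$ glue a copy of $T(u,b')$ for every $b'$ deleted earlier at
  $u$.  Then $T(v,b)$ is supported, and it has a label-preserving homomorphism to $N$ that
  sends the root to $v$.  By induction, a solution with value $b$ at the root would respect
  on $U$ the labels current just before the deletion.  So $b$ is not attained at the root.
  Also by induction, the root has fewer than $k$ neighbours, and every element has fewer
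  than $k(|\Delta|+1)$.

  By Lemma~\ref{lem:radius}, $a$ is not attained in the ball of radius $2k$ around the root
  of $T(x,a)$.  The size of this ball is bounded in terms of $k$ and $|\Delta|$, and its
  image in $N$ is the required subnetwork.
\end{proof}

\begin{Theorem}\label{thm:all}
  Let $\G$ be the class of all graphs.  Exploration terminates on $\I$ if and only if
  $\I_{X,a}$ has finite duality for every extent $X$ and every $a \in X$.  This is
  decidable, and if it holds, a finite base can be computed from $\I$.
\end{Theorem}
\begin{proof}
  Let the signature have $e$ symbols, each of arity at most $\rho$, where $\rho \geq 1$.
  Suppose that all $\I_{X,a}$ have finite duality with a common bound $n \geq \rho$.  Let
  $N$ be $(n+1)$-exact, and hence supported, and let $a \in X = \lambda(x)$.  Rename each
  fact $R(v_1,\dots,v_r)$ to $R_{\lambda(v_1),\dots,\lambda(v_r)}(v_1,\dots,v_r)$ and add
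  $\mathit{Root}(x)$.  Any $n$ elements together with $x$ have a solution with value $a$ at
  $x$, and so they map to $\I_{X,a}$.  Therefore the whole structure does.  The second
  components give a solution of $N$ with value $a$ at $x$, once each element occurring in
  no fact is given a value from its label.  So $N$ is exact, and exploration terminates.

  Conversely, suppose that exploration terminates, and take $n$ from Lemma~\ref{lem:size}.
  Let $H$ be a finite structure all of whose substructures with at most
  $\max(2\rho,\rho e n^\rho)$ elements map to $\I_{X,a}$.  Each fact of $H$ prescribes an
  extent for each of its elements, where $\mathit{Root}$ prescribes $X$.  These
  prescriptions agree, because any two facts can be mapped together.  Use them as labels,
  and label all remaining elements $\Delta$.  Forget the subscripts of the symbols, and
  identify the elements of $\mathit{Root}$ to one element $x$, or add $x$ with label $X$ if
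  there are none.  This gives a supported network $N$.

  A subnetwork with at most $n$ elements has at most $e n^\rho$ facts.  Choose a preimage
  in $H$ for each of them.  The substructure on the elements of these preimages maps to
  $\I_{X,a}$.  So $a$ is attained at $x$ in every such subnetwork containing $x$.  By
  Lemma~\ref{lem:size}, $N$ has a solution $h$ with $h(x) = a$, and
  $v \mapsto (\lambda(v),h(v))$ induces a homomorphism $H \to \I_{X,a}$.

  Decidability follows from Theorem~\ref{thm:known}\,ii).  To compute the base $\LL_{n+1}$
  from the proof of Theorem~\ref{thm:local}, we need the bound $n$ for a structure $T$ with
  finite duality.  Following~\cite{LLT}, let $T_j$ be the structure on $T^{j+1}$ whose
  facts are the tuples that are facts in all but at most one coordinate.  Any $j$ facts of
  $T_j$ are preserved by some projection, so $T_j$ maps to $T$ for large $j$, and such a $j$
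  can be found by search.  Then a minimal set of facts that does not map to $T$ has at most
  $j$ members.  Otherwise $j+1$ maps, each violating a different single fact, would combine
  to a homomorphism into $T_j$.  So $n = \rho j$ will do.
\end{proof}

During an exploration the domain is not known.  Even so, step~ii of the algorithm can be
carried out.

\begin{Corollary}\label{cor:effective}
  For arbitrary patterns, and partial experts whose replies are pairs of finite sets, a
  fair run of Algorithm~\ref{alg:explore} can be computed from the signature and the
  replies alone.  The computation halts if and only if the domain has a finite base.
\end{Corollary}
\begin{proof}
  Entailment for frontier-one dependencies is decidable~\cite{BLMS}.  So we can search an
  effective list for its first undecided implication.  In parallel, use
  Theorem~\ref{thm:all} to search for a finite structure $\J$ that has a finite base
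  equivalent to $\LL$, and for which $\set{\varphi_X} \to \set{\varphi_Y}$ is refuted for
  all extents $X \not\subseteq Y$ of $\J$.  If $\J$ is found, then nothing is undecided, by
  the last paragraph of the proof of Theorem~\ref{thm:base}.  If nothing is undecided, then
  $\J = \I$ qualifies.  Hence exactly one of the two searches succeeds.
\end{proof}

\section{Patterns that Exclude a Minor}

Now let $\G$ be a shape class that contains all planar graphs, but no graph with a $K_t$
minor.  We shall encode a tiling problem.  Patterns cannot say that a tile has only one
right neighbour.  However, if tiles are represented by large grids, then two different
right neighbours create a $K_t$ minor.

A \emph{tiling system} consists of a finite set $\Theta$ of tiles, a horizontal and a
vertical compatibility relation, sets of \emph{right} and of \emph{top} tiles, and a start
tile $\tau_0$.  Right and top tiles are called \emph{terminal}, and $\tau_0$ is not
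terminal.  Of two vertically compatible tiles, both or neither are right tiles.  Of two
horizontally compatible tiles, both or neither are top tiles.  A \emph{tiling} is a
compatible assignment of tiles to a finite rectangle, with $\tau_0$ in the lower left
corner, right tiles exactly in the last column, and top tiles exactly in the last row.
Its existence is undecidable, by the usual encoding of a halting computation with one
configuration in each row; see~\cite{GR}.  Taking a product with a chessboard colouring, we
may assume that compatible tiles are distinct.

A \emph{book} of order $s$ consists of three $s \times s$ grids whose first columns are
identified.  Every graph has a subdivision that can be drawn without crossings in three
half-planes with a common boundary~\cite{BK}.  Approximating such a drawing of $K_t$ in
sufficiently fine grids, we find an $s$ for which the book of order $s$ has a $K_t$ minor.
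Fix this $s$, and put $m = \max(2^s,s(s+3))$.  In the grid $[1,m]^2$ we call column $s+1$
the \emph{key}, and we single out the squares
\begin{equation*}
  Q_i = [(i+2)s+1,\,(i+3)s]^2, \qquad i = 1,\dots,s.
\end{equation*}

\begin{Definition}
  The \emph{sorts} are the elements of $\Theta \times [1,m]^2$.  A \emph{sorted graph} is a
  finite graph whose vertices have sorts, adjacent vertices having different sorts.
  Homomorphisms of sorted graphs preserve sorts.

  A \emph{cell} with tile $\tau$ in a sorted graph $H$ is a graph homomorphism $\alpha$
  from the grid $[1,m]^2$ to $H$ such that each $\alpha(z)$ has sort $(\tau,z)$.  A cell
  $\beta$ is a \emph{right neighbour} of $\alpha$ if their tiles are horizontally
  compatible and, placed side by side, they form a homomorphism from the grid
  $[1,2m] \times [1,m]$.  \emph{Upper neighbours} are defined likewise.  A \emph{patch} is a
  $2 \times 2$ arrangement of cells in which all four adjacent pairs are neighbours.

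  Two cells are \emph{close} if for each $i$ they agree at some point of $Q_i$.  We write
  $\sim$ for the equivalence relation generated by closeness.
\end{Definition}

Equivalent cells have the same tile, since close cells share a vertex.

\begin{Lemma}\label{lem:book}
  Let $H$ be a sorted graph without a $K_t$ minor.
  \begin{enumerate}[i)]
  \item Two cells that agree at $s$ points of the key are close.
  \item If $\alpha \sim \alpha'$, and $\beta,\beta'$ are right neighbours of
    $\alpha,\alpha'$ respectively, then $\beta$ and $\beta'$ are close.  The same holds for
    upper neighbours.
  \end{enumerate}
\end{Lemma}
\begin{proof}
  We treat both statements together, omitting the symmetric case of upper neighbours.
  In~i), let $W,W'$ be the two cells.  Let $B_1,\dots,B_s$ be the $s$ points, viewed as
  $1 \times 1$ squares, and let $Z_i = W(B_i)$.  In~ii), let $W,W'$ be the maps on
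  $[1,2m] \times [1,m]$ formed by $\alpha,\beta$ and by $\alpha',\beta'$.  Let $B_i = Q_i$,
  and let $Z_i$ be the union of the images of $Q_i$ along a chain of close cells from
  $\alpha$ to $\alpha'$.

  In both cases the $B_i$ occupy pairwise disjoint sets of rows, and $Z_i$ is connected and
  contains $W(B_i) \cup W'(B_i)$.  Every vertex under consideration lies over a unique
  point of the grid, which can be read off from its sort.  For~ii) this uses that
  compatible tiles are distinct.  The set $Z_i$ lies over $B_i$.

  Let $Q$ be one of the squares $Q_j$, taken in the second cell in case~ii).  Suppose that
  $W$ and $W'$ agree nowhere on $Q$.  Then $W(Q)$ and $W'(Q)$ are disjoint.  There are $s$
  columns to the left of all $B_i$, and $s$ columns between all $B_i$ and $Q$.  Choose a row
  $r_i$ through each $B_i$.  Starting in column $s+1$, follow these rows to the $s$
  intermediate columns.  Within those, link them by disjoint paths to the $s$ rows of $Q$,
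  and continue up to the column before $Q$.  The linkage exists by Menger's theorem, as
  fewer than $s$ points miss a whole column and a row of each kind.  It preserves the order
  of the rows by planarity.  Call the resulting paths $L_1,\dots,L_s$.

  The sets $Z_i \cup W(L_i) \cup W'(L_i)$ are connected, and they lie over the disjoint sets
  $B_i \cup L_i$.  They are attached, in the same order, to the grid $W(Q)$, to the grid
  $W'(Q)$, and to the subdivided $s \times s$ grid formed in $W$ by the first $s$ columns
  and the rows $r_i$.  These three grids are disjoint from them and from each other.
  Contraction gives a book of order $s$, a contradiction.
\end{proof}

The \emph{live} cells of $H$ form the least set of cells that is closed under $\sim$,
contains all cells with terminal tiles, and contains the lower left cell of each patch
whose other three cells it contains.

\begin{Lemma}\label{lem:live}
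  If a sorted graph without a $K_t$ minor has a live cell with tile $\tau_0$, then there is
  a tiling.
\end{Lemma}
\begin{proof}
  By Lemma~\ref{lem:book}\,ii), right and upper neighbours define partial functions on
  $\sim$-classes.  A live class with a non-terminal tile owes its status to a patch.  So
  both functions are defined on it and commute there, and the three resulting classes
  became live at earlier stages.

  Start at the given class $c_{0,0}$.  Move right until the first terminal class $c_{a,0}$,
  and move up from $c_{0,0}$ until the first terminal class $c_{0,b}$.  Both walks end,
  because the stages decrease.  Now fill the rectangle row by row.  For $i < a$ and $j < b$,
  the tile of $c_{i,j}$ is not a right tile, as that of $c_{i,0}$ is not.  It is not a top
  tile, as that of $c_{0,j}$ is not.  Hence a patch provides a live class $c_{i+1,j+1}$
  that is the upper neighbour of $c_{i+1,j}$ and the right neighbour of $c_{i,j+1}$.
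  Finally, the tile of $c_{a,0}$ is terminal but not top, so column $a$ consists of right
  tiles.  Similarly, row $b$ consists of top tiles.
\end{proof}

We now compress this into one finite graph.  The last step of the proof is the
construction of restricted dualities by Ne\v{s}et\v{r}il and Ossona de Mendez~\cite{NO},
applied to coloured patterns as in~\cite{Madelaine}.  Before it can be used, liveness has
to be recorded by a bounded amount of information at each vertex.

\begin{Lemma}\label{lem:template}
  From a tiling system one can compute a sorted graph $T$ with the following properties.
  If there is a tiling, then some planar sorted graph does not map to $T$.  If there is
  none, then every sorted graph without a $K_t$ minor maps to $T$.
\end{Lemma}
\begin{proof}
  Put $p = 4m^2$ and take $q \geq p$ from Theorem~\ref{thm:known}\,iv).  These numbers
  depend on $t$ only.  Below, $I$ ranges over the $p$-element subsets of $[1,q]$.

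  \emph{Recording liveness.}  Let $H$ be a sorted graph without a $K_t$ minor, coloured as
  in that theorem.  Let $H_I$ be the subgraph induced by the colours in $I$, and fix a
  forest $F_I$ showing that $H_I$ has tree-depth at most $p$.  Let $\kappa(v)$ consist of
  the sort of $v$, its colour, and its depths in all forests $F_I$ containing it.  The
  \emph{code} of a cell is the sequence of $\kappa$-values along its key.

  For each code there is a position such that two cells with this code which agree at that
  position agree at $s$ points of the key.  To see this, choose an $I$ containing the
  colours in the code.  The key of such a cell is a path in $H_I$.  On any path in $H_I$,
  the vertex of least depth is an ancestor of all the others.  Select this vertex, pass to
  the longer of the two remaining subpaths (the first one in case of a tie), and repeat.
  As $m \geq 2^s$, we can select $s$ vertices, each an ancestor of the next.  Their
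  positions and depths depend only on the code, so the last one determines all of them.

  Let $\Lambda(v)$ be the set of codes of the live cells whose key contains $v$.  Call a
  cell \emph{marked} if its code belongs to $\Lambda(v)$ for all $v$ on its key.  Live
  cells are marked.  Conversely, a marked cell agrees with a live cell of the same code at
  the position just found, and so it is live by Lemma~\ref{lem:book}\,i).

  \emph{Flaws.}  The pairs $(\kappa(v),\Lambda(v))$ range over a finite set that can be
  computed from the tiling system.  A \emph{decoration} of an arbitrary sorted graph assigns
  an arbitrary pair from this set to each vertex.  Codes and marked cells are defined for
  any decoration.  A \emph{flaw} is
  \begin{enumerate}[a)]
  \item an unmarked cell with a terminal tile, or
  \item a patch in which exactly the lower left cell is unmarked, or
  \item a marked cell with tile $\tau_0$.
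  \end{enumerate}
  A flaw is connected and has at most $p$ vertices, and homomorphisms that preserve
  decorations carry flaws to flaws.  If there is no tiling, then the above decoration of
  $H$ has no flaw, by Lemma~\ref{lem:live}.  If there is a tiling, replace each of its tiles
  by a cell to obtain a sorted rectangular grid $P$.  Every decoration of $P$ has a flaw:
  without flaws of kinds a) and b), all cells of the tiling are marked, by induction from
  the upper right corner, and this gives a flaw of kind c).

  \emph{The graph $T$.}  By Lemma~\ref{lem:fold}, every decorated sorted graph of
  tree-depth at most $p$ maps onto an induced subgraph of computably bounded size.  Let $U$
  be the disjoint union of all flawless decorated sorted graphs up to that size.  Then $U$
  is flawless.  The vertices of $T$ are the tuples $(c,(u_I)_{I \ni c})$, where
  $c \in [1,q]$ and the $u_I$ are vertices of $U$ with a common sort and decoration.  The
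  tuple inherits this sort and decoration.  Two vertices $(c,u)$ and $(c',u')$ are adjacent
  if $u_I$ and $u'_I$ are adjacent in $U$ for all $I \supseteq \set{c,c'}$.

  The first components of a flaw in $T$ would lie in one set $I$, and projecting to the
  coordinate $I$ would give a flaw in $U$.  So $T$ is flawless.  If there is a tiling, then
  $P$ does not map to $T$, since the decoration of $T$ would pull back to a flawless
  decoration of $P$.  If there is none, then each $H_I$ is flawless, and so has a
  homomorphism $f_I$ to $U$ that preserves decorations.  Sending a vertex $v$ of colour $c$
  to $(c,(f_I(v))_{I \ni c})$ maps $H$ to $T$.
\end{proof}

\begin{Theorem}\label{thm:undecidable}
  Let $\G$ be a shape class that contains all planar graphs and, for some $t$, no graph
  with a $K_t$ minor.  Then it is undecidable whether exploration terminates on a given
  domain, even if all its relations are binary.
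\end{Theorem}
\begin{proof}
  Given a tiling system, compute $T$ as in Lemma~\ref{lem:template}.  View $T$ as a
  structure with a binary relation $E_{\xi\eta}$ for each pair of sorts.  For
  $\xi \neq \eta$ it consists of the adjacent pairs of vertices of sorts $\xi$ and $\eta$,
  and $E_{\xi\xi}$ is the identity on the vertices of sort $\xi$.  A \emph{selection}
  chooses for each sort $\xi$ a nonempty set $X_\xi$ of vertices of that sort, such that
  each $E_{\xi\eta} \cap (X_\xi \times X_\eta)$ projects onto both factors.  Its domain is
  the substructure of $T$ on $\bigcup_\xi X_\xi$.  The finitely many selections can be
  computed.  So it suffices to show that there is no tiling if and only if exploration
  terminates on the domain of some selection.

  Suppose that there is a tiling.  Let $P$ be a planar sorted graph that does not map to
  $T$, and fix a selection and a number $k$.  Replace each edge $uv$ of $P$, with sorts
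  $\xi,\eta$, by a path
  \begin{equation*}
    E_{\xi\xi}(u,w_1),\ E_{\xi\xi}(w_1,w_2),\ \dots,\ E_{\xi\xi}(w_{k-1},w_k),\
    E_{\xi\eta}(w_k,v)
  \end{equation*}
  with new elements $w_i$ of sort $\xi$.  Label each element of sort $\xi$ by $X_\xi$, which
  is the extent of the pattern $E_{\xi\xi}(x,x)$.  This network is planar and supported, and
  it is $k$-exact by~\eqref{eq:girth}.  It has no solution.  By Theorem~\ref{thm:local},
  exploration does not terminate.

  Suppose that there is no tiling.  Call a structure with shape in $\G$ \emph{well sorted}
  if each element occurs in a fact and is assigned the same sort by all its occurrences.
  Contracting its $E_{\xi\xi}$-facts gives a sorted graph without a $K_t$ minor.  So every
  well sorted structure maps to $T$.  For each $\xi$, consider the extents in $T$ of the
  well sorted patterns whose root has sort $\xi$.  They are nonempty and closed under
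  intersection.  Let $X_\xi$ be the least one, and let $\theta_\xi$ be a pattern of this
  kind that defines it.

  Let $G$ be well sorted, and glue $\theta_\xi$ to each element of sort $\xi$, for all
  $\xi$.  The result is well sorted, so its extent at an element $v$ of sort $\xi$ contains
  $X_\xi$.  Its homomorphisms send each element of $G$ of sort $\eta$ into $X_\eta$.  Thus
  each value in $X_\xi$ is taken at $v$ by a homomorphism from $G$ into the substructure
  $\I$ on $\bigcup_\eta X_\eta$.

  Applied to single facts, this shows that the $X_\xi$ form a selection.  It also shows that
  the nonempty extents of $\I$ are the sets $X_\xi$ and the whole universe.  In a $2$-exact
  network over $\I$, an element to which some fact assigns the sort $\xi$ therefore has the
  label $X_\xi$.  So the network is well sorted, apart from elements that occur in no fact,
  and it is exact by the previous paragraph.  By Theorem~\ref{thm:local}, exploration
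  terminates on $\I$.
\end{proof}

A minor-closed class other than the class of all graphs excludes some $K_t$.  If its
treewidth is unbounded, then it contains all planar graphs by Theorem~\ref{thm:known}\,v).
Theorems~\ref{thm:tw}, \ref{thm:all} and~\ref{thm:undecidable} therefore cover all cases.

\begin{Corollary}
  Let $\G$ be a minor-closed shape class.  It is decidable whether exploration terminates
  on a given finite domain if and only if $\G$ has bounded treewidth or is the class of all
  graphs.
\end{Corollary}

\section{Conclusions}

For attributes given by patterns from a shape class, termination on all finite domains
extends from trees exactly to the classes with cycles of bounded length.  Beyond these it
depends on the domain, and we have determined the minor-closed classes for which it can be
decided.  For arbitrary patterns it is characterized by finite duality, and a single
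effective procedure completes the exploration from finite partial counterexamples whenever
any choice of questions could do so.  We have not determined the complexity of the
decidable cases, nor whether the number of confirmed implications can be kept minimal, as
it can for finite attribute sets.

\end{document}
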